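\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Pb}{\overline{P}}

\begin{document}

\title{A short proof of the error bound for Boundary Weighted $K$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A large dataset can be clustered cheaply by cutting the space into blocks and replacing the points of each block by their weighted center of mass. For their Boundary Weighted $K$-means algorithm, Cap\'o, P\'erez and Lozano bounded the effect of this replacement on the $K$-means error, in terms of the diagonals of the blocks and a misassignment function. In this article, we give a simpler, self-contained proof of their bound. Instead of estimating the loss in squared distance point by point, we average one triangle inequality over each block. The argument treats well assigned and badly assigned blocks alike, and it gives a stronger result: one of the three terms of the original bound disappears, and each of the other two is needed on one side only.
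\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{C}{lustering} methods for massive data often work with a small weighted summary in place of the dataset. The value of such a method depends on how closely the error measured on the summary follows the true error. We study this question for summaries made of centers of mass.

\subsection{$K$-means Problem}

Let $D\subseteq\mathbb{R}^d$ be a finite dataset and $C=\{\bc_1,\ldots,\bc_K\}\subseteq\mathbb{R}^d$ a set of centroids. For $\x\in\mathbb{R}^d$, let $\bc_{\x}$ be the centroid nearest to $\x$, with ties resolved by the least index. The \textbf{error} of $C$ on a subset $P\subseteq D$ is
\[
E^{P}(C)=\sum_{\x\in P}\|\x-\bc_{\x}\|^2 .
\]
The \textbf{$K$-means problem} asks for a set $C$ that minimizes $E^D(C)$.

\subsection{$K$-means Algorithm}

\textbf{Lloyd's algorithm} \cite{Lloyd} repeatedly assigns each $\x\in D$ to $\bc_{\x}$ and then moves each centroid to the center of mass of its cluster. Two ways of lowering its cost are relevant here:

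\begin{itemize}[leftmargin=*]
\item \textbf{Certifying assignments}: Elkan \cite{Elkan} and Hamerly \cite{Hamerly} use the triangle inequality to identify the nearest centroid without computing every distance. Pelleg and Moore \cite{Pelleg} and Kanungo et al.\ \cite{Kanungo} certify all the points of a box at once.

\item \textbf{Summarizing the dataset}: Coresets \cite{HM,HK} are weighted sets that approximately preserve the error of every $C$. The recursive method of \cite{RPKM} uses the centers of mass of successively finer grids. The \emph{Boundary Weighted $K$-means} algorithm (\textbf{BW$K$M}) \cite{BWKM} refines only those blocks whose assignment it cannot certify.
\end{itemize}

We follow the setting and notation of \cite{BWKM}.

\begin{dfn}[Weighted error]
A spatial partition $\mathcal{B}$ divides the bounding box of $D$ into hyperrectangles, called blocks. For a block $B$, let $l_B$ be the length of its diagonal and $P=B(D)=B\cap D$. The nonempty sets $P$ form a partition $\mathcal{P}$ of $D$. Writing
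\[
\Pb=\frac{1}{|P|}\sum_{\x\in P}\x,\qquad \rho_P=\|\Pb-\bc_{\Pb}\|,
\]
the weighted error of $C$ is $E^{\mathcal{P}}(C)=\sum_{P\in\mathcal{P}}|P|\,\rho_P^2$.\footnote{Empty blocks have no center of mass and are discarded throughout. The proof in \cite{BWKM} also sums over the sets $P\in\mathcal{P}$.}
\end{dfn}

The weighted Lloyd's algorithm is Lloyd's algorithm applied to the \textbf{representatives} $\Pb$, with weights $|P|$.

\subsection{Motivation and contribution}

The main approximation guarantee of BW$K$M is the bound on $|E^D(C)-E^{\mathcal{P}}(C)|$ in \cite[Theorem 2]{BWKM}. That proof is the only one we know.\footnote{See also the later accounts \cite{Thesis,Tall}. We have not examined their proofs, and our comparisons refer to \cite{BWKM}.} It rewrites the weighted error by means of a center of mass identity from \cite{RPKM}, and then goes through four steps:

\begin{itemize}[leftmargin=*]
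\item \textbf{Step 1}: The certified blocks are handled separately, using \cite[Theorem 1]{BWKM}.
\item \textbf{Step 2}: In the other blocks, the loss $\|\x-\bc_{\Pb}\|^2-\|\x-\bc_{\x}\|^2$ of each point is factored, and the difference of the two distances is bounded.
\item \textbf{Step 3}: The sum of the two distances is bounded by a second chain of inequalities, and the two bounds are multiplied.
\item \textbf{Step 4}: The variance of the block is bounded through an identity for pairwise distances.
\end{itemize}

We show that the center of mass identity and the estimate of \textbf{Step 2} suffice, and we prove both in place. The idea is to replace the square by its tangent line at $\rho_P$. The quantity to be averaged is then a distance, and the mean distance from $P$ to any point is at least the distance from $\Pb$ to that point. This makes \textbf{Step 1} and \textbf{Step 3} unnecessary. Evaluating the identity at the midpoint of the block then removes \textbf{Step 4}.

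The tools are classical. The identity is Huygens' formula (see also \cite[Lemma 1]{RPKM}), the tangent line is the usual device behind Jensen's inequality, and comparison with the midpoint is the usual proof of Popoviciu's variance inequality. Our contribution is the shorter route to the bound, and the sharper estimate that it gives.

The article has the following plan. Section \ref{sec:main} states the results and comments on their sharpness, Section \ref{sec:conc} concludes, and the Appendix contains all the proofs.

\section{Analysis of the BW$K$M algorithm}\label{sec:main}

In this section, we state the three theorems from the body of \cite{BWKM}, with the same numbering. Theorem \ref{thm:main} is the main one and appears in a strengthened form. Theorems \ref{thm:crit} and \ref{thm:fixed} are included for completeness: their proofs are essentially those of \cite{BWKM}, with ties treated explicitly.

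\subsection{The criterion for well assigned blocks}

A block is \textbf{well assigned} if $\bc_{\x}$ is the same for all $\x\in P$. BW$K$M tests this by comparing the size of the block with the margin of its representative.

\begin{dfn}[Misassignment function \cite{BWKM}]
For a block $B$ with $P=B(D)\neq\emptyset$, let
\begin{align*}
\delta_P(C)&=\min_{\bc\in C\setminus\{\bc_{\Pb}\}}\|\Pb-\bc\|-\rho_P,\\
\epsilon_{C,D}(B)&=\max\{0,\,2l_B-\delta_P(C)\}.
\end{align*}
For $K=1$, we take $\delta_P(C)=\infty$ and $\epsilon_{C,D}(B)=0$.
\end{dfn}

\begin{thm}\label{thm:crit}
If $\epsilon_{C,D}(B)=0$, then every $\x\in P$ satisfies $\bc_{\x}=\bc_{\Pb}$.
\end{thm}

The function $\epsilon_{C,D}(B)$ is also meaningful when it is positive. It bounds the extra distance that a point of $P$ travels if it is sent to $\bc_{\Pb}$ instead of its own centroid. This is the only property of it that we need below.

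\subsection{Accuracy of the weighted error}

The following result encloses the contribution of each block to $E^D(C)-E^{\mathcal{P}}(C)$.

\begin{thm}\label{thm:main}
Let $D$ be a dataset, $C$ a set of $K$ centroids and $\mathcal{B}$ a spatial partition. Every block $B$ with $P=B(D)\ne\emptyset$ satisfies
\begin{equation}\label{eq:block}
-2|P|\,\rho_P\,\epsilon_{C,D}(B)\le E^P(C)-|P|\rho_P^2\le\frac{|P|}{4}\,l_B^2 .
\end{equation}
Consequently,
\begin{multline}\label{eq:source}
|E^D(C)-E^{\mathcal{P}}(C)|\le\\
\sum_{B\in\mathcal{B}}\Big(2|P|\,\epsilon_{C,D}(B)\,(2l_B+\rho_P)+\frac{|P|-1}{2}\,l_B^2\Big).
\end{multline}
\end{thm}

Eq.\ref{eq:source} is the statement of \cite[Theorem 2]{BWKM}. Eq.\ref{eq:block} shows, in addition, that the term $4|P|\,\epsilon_{C,D}(B)\,l_B$ can be deleted, and that the other two terms act in opposite directions. Misassignment limits how far the weighted error can exceed the true one, while the size of the blocks limits how far it can fall short.

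\subsection{Additional Remarks}

\subsubsection{Sharpness}

Take $D=\{-1,1\}$ and the single block $B=[-1,1]$, so that $\Pb=0$ and $l_B=2$.

\begin{itemize}[leftmargin=*]
\item For $C=\{0,4\}$, the middle term of Eq.\ref{eq:block} equals $2$, so the upper bound is attained.
\item For $C=\{-R,R\}$ with $R\ge1$, we have $\rho_P=R$ and $\epsilon_{C,D}(B)=4$. The middle term is $2-4R$ and the lower bound is $-16R$. Letting $R$ grow shows that the constant $2$ in the lower bound cannot be replaced by one below $1/2$.
\end{itemize}

\subsubsection{Stopping Criterion}

One of the stopping rules proposed in \cite{BWKM} compares the right side of Eq.\ref{eq:source} with a threshold. Summing Eq.\ref{eq:block} over the blocks gives an interval for $E^D(C)$ from the same stored quantities, in $\mathcal{O}(|\mathcal{P}|)$ operations. The proof only needs $B$ to be a hyperrectangle containing $P$, so it also applies when blocks are shrunk to the bounding boxes of their points, as BW$K$M does.

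Another rule stops when every block is certified. It rests on Theorem \ref{thm:crit} and the following fact.

\begin{thm}\label{thm:fixed}
Suppose that every block of $\mathcal{B}$ is well assigned for $C$. If the weighted Lloyd's algorithm on $\mathcal{P}$ leaves $C$ fixed, then so does Lloyd's algorithm on $D$.
\end{thm}

\section{Conclusions}\label{sec:conc}

We have derived the error bound of BW$K$M from one chain of triangle inequalities, a tangent line and Huygens' formula. The proof does not use the criterion for well assigned blocks, and it replaces the original estimate by a smaller, signed interval (Theorem \ref{thm:main}). A natural next step is to test whether the product $|P|\,\rho_P\,\epsilon_{C,D}(B)$, which appears in the lower bound, is a better guide for splitting blocks than $\epsilon_{C,D}(B)$ alone.

\appendix

We begin with the main result, whose proof depends on no other statement in this article. For a fixed nonempty block, we abbreviate $\ba=\bc_{\Pb}$, $\rho=\rho_P$, $l=l_B$, $\delta=\delta_P(C)$ and $\epsilon=\epsilon_{C,D}(B)$.

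\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $B$ is convex, it contains $\Pb$, so $\|\x-\Pb\|\le l$ for $\x\in P$. For every centroid $\bc\neq\ba$, the triangle inequality and the definition of $\delta$ give
\begin{equation}\label{eq:chain}
\|\x-\ba\|\le\rho+l\le\|\Pb-\bc\|-\delta+l\le\|\x-\bc\|+\epsilon .
\end{equation}
Hence $\|\x-\bc_{\x}\|\ge\|\x-\ba\|-\epsilon$, which is also true when $\bc_{\x}=\ba$. Now $t^2\ge2\rho t-\rho^2$ for all real $t$, and $\sum_{\x\in P}\|\x-\ba\|\ge\|\sum_{\x\in P}(\x-\ba)\|=|P|\rho$. Therefore
\begin{align*}
E^P(C)&\ge\sum_{\x\in P}\big(2\rho\,(\|\x-\ba\|-\epsilon)-\rho^2\big)\\
&\ge|P|\,(\rho^2-2\rho\epsilon),
\end{align*}
which is the lower bound in Eq.\ref{eq:block}.

The function $V(\y)=\sum_{\x\in P}\|\x-\y\|^2-|P|\,\|\Pb-\y\|^2$ is constant, because the terms in $\y$ cancel on expanding the squares. The midpoint $\z$ of $B$ lies within $l/2$ of every point of $B$. As $\|\x-\bc_{\x}\|\le\|\x-\ba\|$, we get the upper bound:
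\[
E^P(C)-|P|\rho^2\le V(\ba)=V(\z)\le|P|\,l^2/4 .
\]

Finally, $E^P(C)-|P|\rho^2$ is zero if $|P|=1$, and $|P|/4\le(|P|-1)/2$ otherwise. So its absolute value is at most the summand of $B$ in Eq.\ref{eq:source}, and adding over the blocks proves that inequality.
\end{proof}

The criterion for well assigned blocks is the case $\epsilon=0$ of Eq.\ref{eq:chain}. It remains only to exclude ties.

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Let $\x\in P$. If $l=0$, then $\x=\Pb$ and there is nothing to prove. If $l>0$, then
\[
\|\x-\Pb\|\le\frac{1}{|P|}\sum_{\y\in P}\|\x-\y\|\le\frac{|P|-1}{|P|}\,l<l ,
\]
so the first inequality in Eq.\ref{eq:chain} is strict. With $\epsilon=0$, this gives $\|\x-\ba\|<\|\x-\bc\|$ for every centroid $\bc\ne\ba$.
\end{proof}

For the last result, we check that the two algorithms perform the same update.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Each set $\{\y\in\mathbb{R}^d:\bc_{\y}=\bc_k\}$ is an intersection of open or closed half-spaces, so it is convex. The representative of a well assigned block therefore has the same centroid as its points. Thus, the $k$-th cluster of $D$ is the union of the sets $P$ whose representatives form the $k$-th weighted cluster. Since $\sum_{\x\in P}\x=|P|\,\Pb$, these two clusters have the same total weight and the same weighted sum. Both algorithms therefore update $\bc_k$ in the same way.
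\end{proof}

\begin{thebibliography}{11}

\bibitem{BWKM} M.~Cap\'o, A.~P\'erez and J.~A.~Lozano, ``An efficient $K$-means clustering algorithm for massive data,'' arXiv:1801.02949, 2018.

\bibitem{RPKM} M.~Cap\'o, A.~P\'erez and J.~A.~Lozano, ``An efficient $K$-means algorithm for massive data,'' arXiv:1605.02989, 2016.

\bibitem{Tall} M.~Cap\'o, A.~P\'erez and J.~A.~Lozano, ``An efficient $K$-means clustering algorithm for tall data,'' \emph{Data Mining and Knowledge Discovery}, vol.~34, 2020.

\bibitem{Thesis} M.~V.~Cap\'o Rangel, ``$K$-means for massive data,'' Ph.D. dissertation, University of the Basque Country, 2019.

\bibitem{Elkan} C.~Elkan, ``Using the triangle inequality to accelerate $k$-means,'' in \emph{Proc. ICML}, 2003.

\bibitem{Hamerly} G.~Hamerly, ``Making $k$-means even faster,'' in \emph{Proc. SIAM International Conference on Data Mining}, 2010.

\bibitem{HK} S.~Har-Peled and A.~Kushal, ``Smaller coresets for $k$-median and $k$-means clustering,'' \emph{Discrete \& Computational Geometry}, vol.~37, 2007.

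\bibitem{HM} S.~Har-Peled and S.~Mazumdar, ``On coresets for $k$-means and $k$-median clustering,'' in \emph{Proc. STOC}, 2004.

\bibitem{Kanungo} T.~Kanungo, D.~M.~Mount, N.~S.~Netanyahu, C.~D.~Piatko, R.~Silverman and A.~Y.~Wu, ``An efficient $k$-means clustering algorithm: analysis and implementation,'' \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, vol.~24, 2002.

\bibitem{Lloyd} S.~P.~Lloyd, ``Least squares quantization in PCM,'' \emph{IEEE Transactions on Information Theory}, vol.~28, 1982.

\bibitem{Pelleg} D.~Pelleg and A.~Moore, ``Accelerating exact $k$-means algorithms with geometric reasoning,'' in \emph{Proc. KDD}, 1999.

\end{thebibliography}

\end{document}
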